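\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dimC}{\mathrm{dim}_C}
\newcommand{\dimE}{\mathrm{dim}_E}
\newcommand{\RDS}{\mathrm{RDS}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Cube Root Law for Batch Bandits\\ with Bounded Centered Eluder Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments such as pooled genetic screens test many arms at once but can be repeated only a few times. We ask how many rounds are needed when the responses come from a class of $[0,1]$-valued functions on a finite arm set with eluder dimension $d$. We use the centered form of this dimension, due to Foster et al., at a polynomially small scale. The guarantee for optimistic algorithms is about $d$ rounds, whatever the batch size. We show that the answer is $d^{1/3}$, up to logarithmic factors. With noiseless realizable responses and batch size $b$, the minimax number of rounds needed to find an almost optimal arm is $\widetilde\Theta(d/b+d^{1/3})$, and the minimax regret over at least $d$ rounds is $\widetilde\Theta(d+bd^{1/3})$. With bounded noise and a finite class $\F$, $\widetilde O(d^{1/3})$ batches suffice for the fully sequential regret bound $\widetilde O(\sqrt{dN\log|\F|})$ over $N$ pulls, and $\Omega(d^{1/3})$ batches are necessary when $N$ is a large polynomial in $d$. The algorithm fills each slot of a batch by simulating the rest of the experiment and taking the arm that is most disputed at its end. All bounds are information theoretic, and we do not claim computational efficiency.
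\end{abstract}

\section{Introduction}

A round of genetic perturbation experiments can take months, while adding perturbations to a round is comparatively cheap. The designer of such a campaign wants to know how far larger batches can substitute for more rounds.

Pacchiano, Wulsin, Barton and Voloch~\cite{pwbv} formalized this setting as a noiseless batch bandit problem over a general function class. For a class of eluder dimension $d$, batch size $b$, $T$ rounds and misspecification $\omega$, they proved that Optimistic Arm Elimination ($\mathrm{OAE}$) has regret $O(db+\omega\sqrt d\,Tb)$. The first term corresponds to $d$ wasted rounds, so the guarantee gains nothing from a larger batch. They observed that plain optimism may spend a whole batch on one direction. They proposed diversity seeking rules as a remedy, one of them based on hallucinated labels, and left the theory of these rules open.

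We determine what the best batch selection rule can achieve. The question depends on which of the two standard eluder dimensions is used. The original one~\cite{rvr13}, used in~\cite{pwbv}, compares arbitrary pairs of functions. That assumption is strong enough to make adaptivity unnecessary, as we recall in Section~\ref{sec:problem}. The \emph{centered} dimension~\cite{frsx,lkfs} compares functions with one candidate truth. It is never larger and can be far smaller. It is also the quantity that the analysis of optimism needs. Our question is whether every class that is sequentially learnable for this reason can also be learned in parallel.

Up to logarithmic factors, the worst case number of rounds in the noiseless realizable problem is
\[
\frac db+d^{1/3}.
\]
Batching therefore gives a linear speedup until $b\approx d^{2/3}$, and batches of any larger polynomial size gain at most logarithmic factors more. When arms may be pulled repeatedly, the regret cost of batching drops from $bd$ to $\widetilde O(bd^{1/3})$, which is again optimal up to logarithms. For finite classes the same number of rounds suffices under bounded noise and misspecification, with the sequential sample complexity and the $\sqrt d$ amplification of $\omega$ preserved up to logarithms.

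The upper bounds come from a rule that we call Rollout Disagreement Sampling ($\RDS$). To analyze it we run the experiment along all branches of a binary tree. If $r$ rounds are not enough, the leaves of this tree contain an eluder sequence of length about $r^3$. The usual analysis gains only one term of such a sequence per round.

\section{Related Work}

\paragraph{Eluder Dimension} Russo and Van Roy~\cite{rvr13} introduced the pairwise dimension. Foster et al.~\cite{frsx} introduced the centered one. Li et al.~\cite{lkfs} studied it systematically and noted that it sufficed for all applications in the literature at the time. Our lower bound exhibits a task for which the two definitions give different answers.

\paragraph{Parallel Bandits} For finitely many independent arms and for linear rewards, $O(\log\log N)$ batches give almost optimal regret~\cite{prcs,ghrz,ryz}. Burn-in terms proportional to batch size times dimension appear in~\cite{chan,pwbv}. Under the pairwise dimension, Pacchiano, Lee and Brunskill~\cite{plb} match the simple regret guarantee of optimism with a static design. Algorithms with few policy switches for general classes~\cite{kswy,xwy,zhg} cover much broader models, including reinforcement learning, with a number of updates linear in the dimension. We know of no earlier bound on rounds that is polynomially smaller than the centered dimension for real valued classes.

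\paragraph{Bayesian Optimization} Batches have been built from hallucinated observations~\cite{dkb,pwbv} and from independent posterior samples~\cite{kksp}. $\RDS$ uses both ideas, but it hallucinates all the remaining rounds. We borrow the entropy accounting of~\cite{rvr16}. We pass from Bayesian to worst case guarantees by minimax duality, as in~\cite{bdkp}.

\paragraph{Parallel Search} Our hard instance is a rescaling of the \textsc{LeadingOnes} function, for which it is known that a batch reveals only logarithmically many bits~\cite{bls}. The new observation is that its centered eluder dimension is cubic in its depth. The extraction of a sequence from a tree in our upper bound is in the spirit of the end-homogeneous sequences of Erd\H{o}s and Rado~\cite{er}.

\section{Problem Definition}\label{sec:problem}

Let $\A$ be a finite set of arms, $\F\subseteq[0,1]^\A$ a known class and $y_\star\in[0,1]^\A$ the unknown response function. None of our upper bounds depends on $|\A|$. In each round a possibly randomized learner chooses a batch of arms and then sees all their responses. We consider two models.

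\begin{itemize}
\item \textbf{Exact model.} Here $y_\star\in\F$ and pulling $a$ returns $y_\star(a)$. The class may be infinite.
\item \textbf{Noisy model.} Here $2\le|\F|<\infty$ and $\|y_\star-f_\star\|_\infty\le\omega$ for some $f_\star\in\F$ and a known $\omega\ge0$. Pulling $a$ returns an independent reward in $[0,1]$ with mean $y_\star(a)$.
\end{itemize}
An infinite class fits the second model after it is replaced by a finite net of its members, with the radius added to $\omega$.

\begin{definition}[\cite{frsx,lkfs}]\label{def:eluder}
Pairs $(a_1,g_1),\dots,(a_m,g_m)\in\A\times\F$ form an \emph{eluder sequence} at scale $\sigma>0$ with center $g\in\F$ if for every $i$,
\[
|g_i(a_i)-g(a_i)|>\sigma\qquad\text{and}\qquad\sum_{j<i}\big(g_i(a_j)-g(a_j)\big)^2\le\sigma^2 .
\]
The centered eluder dimension $\dimC(\F,\epsilon)$ is the largest length of such a sequence over all centers and all scales $\sigma\ge\epsilon$.
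\end{definition}

This dimension cannot increase when arms or functions are removed. In the exact model, consider a learner that pulls an arm maximizing $f(a)$ over all arms and all $f$ consistent with the data. If that arm is not $\epsilon$-optimal, it extends an eluder sequence with center $y_\star$. This gives the baseline of $\dimC(\F,\epsilon)+1$ rounds.

The pairwise dimension $\dimE\ge\dimC$ allows the center to change with $i$. Two functions that agree on a maximal pairwise sequence at scale $\epsilon$ are within $\epsilon$ everywhere. In the exact model, one batch of size $\dimE(\F,\epsilon)$ therefore estimates $y_\star$ to accuracy $\epsilon$. Our results concern the larger family of classes for which only $\dimC$ is small.

\paragraph{Evaluation.} Our first goal is an estimate $\widehat y$ with $\|\widehat y-y_\star\|_\infty\le\epsilon$. Its maximizer is $2\epsilon$-optimal. A learner that uses $R$ rounds and $N$ pulls in total can be run with batch size $b$ in at most $R+N/b$ rounds, so we bound $R$ and $N$. Our second goal is small regret over $N$ pulls $a_1,\dots,a_N$,
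\[
\Reg(N)=\sum_{i=1}^N\Big(\max_{a\in\A}y_\star(a)-y_\star(a_i)\Big).
\]
This is the usual bandit regret, in which arms may be repeated. The regret in~\cite{pwbv} removes each arm once it is pulled, and we make no claim about that variant.

\section{Rollout Disagreement Sampling}\label{sec:rds}

We first describe the rule for a known prior. An \emph{environment} is a pair $(y,f)$ consisting of a response function and the member of $\F$ that approximates it. Let $\pi$ be a finitely supported prior on environments, and suppose that observations take finitely many values. A \emph{history} is a list of arms and observations with positive likelihood under $\pi$. The posterior given a history does not depend on the rule that chose its arms.

Fix a number of rounds $r$ and a batch size $n$. By backward induction we attach a distribution $D(h)$ on $\A$ to each history $h$ made of at most $r$ full batches.

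If $h$ has $r$ batches, draw $f,f'$ independently from the posterior. The \emph{disputed arm} $x$ is the maximizer of $|f(a)-f'(a)|$, with ties broken in a fixed way. We let $D(h)$ be its law.

If $h$ has fewer batches and $Q$ is a distribution on $\A$, extend $h$ to a random history $h'$ by drawing $n$ independent arms from $Q$ and observing them in an environment drawn from the posterior. The map $\Gamma_h(Q)=\E[D(h')]$ is polynomial in $Q$ and sends the simplex to itself. By Brouwer's theorem we can choose
\begin{equation}\label{eq:fixed}
D(h)=\Gamma_h\big(D(h)\big).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1: Rollout Disagreement Sampling ($\RDS$)}\\
\textbf{Input} Prior $\pi$, number of rounds $r$, batch size $n$. Set $H_0=\emptyset$.\\
\textbf{For} $j=1,\dots,r$: pull $n$ independent arms drawn from $D(H_{j-1})$, and append them with their observations to form $H_j$.\\
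\textbf{Output} A sample $\widehat f$ from the posterior given $H_r$.
\end{minipage}}
\end{center}

By~\eqref{eq:fixed}, $D(H_{j-1})$ is the conditional law of the final disputed arm given $H_{j-1}$. Each slot of a batch is thus filled by an independent simulation of the rest of the campaign. The worst case learner applies minimax duality to this rule and uses the result to halve its error in successive phases.

\subsection{The Round Complexity of Batch Learning}

For an integer $d\ge2$ we use the following parameters throughout:
\begin{equation}\label{eq:params}
K=\big\lceil\tfrac23\log_2d\big\rceil,\qquad G=\big\lceil272\cdot2^{K/2}\big\rceil,\qquad r=4GK,\qquad\kappa=280\sqrt{r2^K}.
\end{equation}
Thus $r=\Theta(d^{1/3}\log d)$ and $\kappa=\Theta(\sqrt{d\log d})$. All implied constants are universal.

\begin{theorem}\label{thm:estimation}
Let $\epsilon,\delta\in(0,1/2]$ and $S=\lceil\log_2(1/\epsilon)\rceil$. In each case below there is a learner that uses
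\[
rS=O\big(d^{1/3}\log d\,\log(1/\epsilon)\big)
\]
rounds, of sizes fixed in advance, and returns $\widehat y$ with $\|\widehat y-y_\star\|_\infty\le\epsilon$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] In the exact model, if $\dimC(\F,\epsilon/\kappa)\le d$, it makes $O(dS\log(S/\delta))$ pulls.
\item[(b)] In the noisy model, if $\dimC(\F,\epsilon/8)\le d$ and $\omega\le\epsilon/\kappa$, it makes\\ $O(\epsilon^{-2}d\log d\,\log|\F|\,\log(S/\delta))$ pulls.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:regret}
Let $N=Tb\ge4$, $\delta\in(0,1/2]$ and $\lambda=\log(2\log_2N/\delta)$. Suppose $\dimC(\F,1/(\kappa N))\le d$. In each model there is a learner with $T$ batches of size $b$ such that, with probability at least $1-\delta$,
\begin{align*}
\Reg(N)&=O\big(\lambda d+bd^{1/3}\log d\big)&&\text{(exact model)},\\
\Reg(N)&=O\Big(\sqrt{\lambda Nd\log d\,\log|\F|}+bd^{1/3}\log d+\omega N\sqrt{d\log d}\Big)&&\text{(noisy model)}.
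\end{align*}
If the learner may choose its batch sizes, the same bounds hold without the term in $b$, using $O(d^{1/3}\log d\,\log N)$ batches.
\end{theorem}

The exponent $1/3$ cannot be improved, even without noise.

\begin{theorem}\label{thm:lower}
For every $d\ge16$ there are two finite classes, each with centered eluder dimension at most $d$ at every scale, for which the following hold in the exact model.
\begin{enumerate}
\item[(a)] Let $2^{-d^{2/3}}\le\epsilon\le1/2$. Suppose that for every function in either class, a learner with batch size $b$ pulls an $\epsilon$-optimal arm within $T$ rounds with probability greater than $1/2$. Then
\[
T=\Omega\Big(\frac db+\frac{d^{1/3}\log(1/\epsilon)}{\log(8b)}\Big).
\]
\item[(b)] With $T\ge d$ batches of size $b$, the worst case expected regret of every learner is\\ $\Omega(d+bd^{1/3}/\log(8b))$.
\item[(c)] Let $\log_2(8N)\le d^{2/3}$. Every learner that makes $N$ pulls in at most $\lfloor(d/2)^{1/3}\rfloor/16$ batches, of any adaptively chosen sizes, has worst case expected regret at least $N^{3/4}/4$.
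\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app}. Exact responses from a finite class are a special case of the noisy model, and both hard classes have $\log|\F|\le d$. Part (c) therefore shows that $\Omega(d^{1/3})$ batches are needed for the noisy regret bound of Theorem~\ref{thm:regret} when $d$ is large and, say, $N=d^5$.

The same count lies behind both directions. Ignore logarithms, and suppose that all plausible values of an arm lie in an interval of length $O(\sigma)$. The $r$ rounds give $r$ places at which the experiment could have gone differently, and so $r$ alternative predictions for that arm. Most of these lie within $O(\sigma/r)$ of several others. An eluder sequence tolerates about $r^2$ discrepancies of that size per function, because it sums their squares. Each of the $r$ rounds contributes a block of that many terms, so $d\gtrsim r^3$.

\section{Conclusion}

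For classes of centered eluder dimension $d$ on finite arm sets, about $d^{1/3}$ rounds of feedback are sufficient, and in the worst case necessary, to match the sample complexity guarantees of optimism. Our learner relies on a fixed point at every history and on a minimax mixture, so finding a tractable version remains open. So does the extension to contexts and to reinforcement learning. The class that forces $d^{1/3}$ rounds has exponentially many arms, as spaces of multi-gene perturbations do, and small libraries may need fewer rounds.

\appendix
\section{Theoretical Results}\label{app}

\subsection{Lower bounds on the number of rounds}

Let $d\ge16$, $L=\lfloor d/2\rfloor$, $k=\lfloor(d/2)^{1/3}\rfloor\ge2$ and $\gamma=1-1/k$. Write $\lcp(a,z)$ for the length of the longest common prefix of $a,z\in\{0,1\}^L$. The \emph{prefix class} has arm set $\{0,1\}^L$ and one function for each $z\in\{0,1\}^L$:
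\[
f_z(z)=1,\qquad f_z(a)=1-\gamma^{\lcp(a,z)}\quad\text{for }a\ne z .
\]
The \emph{spike class} consists of the $d$ indicator functions of single arms on a set of $d$ arms. Its dimension is at most $d$, because the arms of an eluder sequence are distinct.

\begin{lemma}\label{lem:prefixdim}
The prefix class has centered eluder dimension at most $L+k^3\le d$ at every scale.
\end{lemma}

\begin{proof}
Let $z'\ne z$ and $t=\lcp(z,z')$. If $\lcp(a,z)<t$, then $f_z(a)=f_{z'}(a)$. Otherwise one of $\lcp(a,z)$ and $\lcp(a,z')$ equals $t$ and the other is larger. Hence
\begin{equation}\label{eq:prefix}
\gamma^t/k\le|f_z(a)-f_{z'}(a)|\le\gamma^t\qquad\text{whenever }\lcp(a,z)\ge t .
\end{equation}
Take an eluder sequence $(a_i,f_{z_i})$ at scale $\sigma$ with center $f_z$. For $0\le t<L$ let $I_t=\{i:\lcp(z,z_i)=t\}$. Each $i\in I_t$ has $\lcp(a_i,z)\ge t$, since $f_{z_i}(a_i)\ne f_z(a_i)$. If $I_t$ is nonempty, the upper bound in~\eqref{eq:prefix} gives $\gamma^t>\sigma$. The lower bound, applied to the last function in $I_t$, gives $(|I_t|-1)\gamma^{2t}/k^2\le\sigma^2$. The length of the sequence is therefore at most
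\[
L+k^2\sum_{t:\,\gamma^t>\sigma}\sigma^2\gamma^{-2t}\le L+\frac{k^2}{1-\gamma^2}\le L+k^3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:slow}
Let $y_\star=f_z$ with $z$ uniform. Consider a learner with at most $T$ rounds of at most $b$ pulls each, where $2T\log_2(8b)<L$. With probability at least $1/2$, every arm that it pulls is suboptimal by at least $(8b)^{-4T/k}$.
\end{lemma}

\begin{proof}
Fix the internal randomness of the learner, and reveal the bits of $z$ from left to right. After batch $t$ is chosen, continue until every arm chosen so far disagrees with a revealed bit, or all bits are revealed. Let $P_t$ be the number of revealed bits, with $P_0=0$. The revealed bits determine all responses so far, and given them the remaining bits are uniform.

The event $P_t-P_{t-1}>s$ requires some arm of batch $t$ to match the next $s$ bits. Its conditional probability is at most $b2^{-s}$. Thus
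\[
\E[P_t-P_{t-1}]\le\sum_{s\ge0}\min(1,b2^{-s})\le\log_2(8b).
\]
By Markov's inequality, $P_T\le2T\log_2(8b)<L$ with probability at least $1/2$. On this event every pulled arm has gap at least $\gamma^{P_T}\ge4^{-P_T/k}\ge(8b)^{-4T/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bounds on average over a uniformly random member of each class. In the spike class, the first $m$ pulls find the spike with probability at most $m/d$. This gives $Tb>d/2$ in (a), and expected regret at least $\lfloor d/2\rfloor/2$ in (b). For the prefix class we use $kd^{2/3}\le0.8d$ and $L>0.4d$.

(a) If $T<k\log_2(1/\epsilon)/(4\log_2(8b))$, then $2T\log_2(8b)<L$ and $(8b)^{-4T/k}>\epsilon$. Lemma~\ref{lem:slow} then contradicts the assumed success probability.

(b) Let $T_0=\lfloor k/(4\log_2(8b))\rfloor\le T$. By Lemma~\ref{lem:slow}, the first $T_0$ rounds have expected regret at least $T_0b/4$. The first round alone has expected regret at least $b/2$, since each of its arms has gap $1$ with probability $1/2$. The larger of these two bounds is $\Omega(bk/\log(8b))$.

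(c) Apply Lemma~\ref{lem:slow} with $b=N$ and $T\le k/16$. The expected regret is at least $\frac12N(8N)^{-1/4}\ge N^{3/4}/4$.
\end{proof}

\subsection{Rollout sampling and its properties}

We keep the parameters~\eqref{eq:params}. Draw an environment $(y_\star,f_\star)$ from $\pi$ and run $\RDS$ for $r$ rounds. Let $m_h(a)$ be the posterior mean of $f_\star(a)$ given the history $h$.

For the analysis, attach to each history $h$ a set $U(h)\subseteq\A$ of \emph{unresolved} arms. These sets are arbitrary for now. Let $\widetilde x_j$ be a fresh draw from $D(H_{j-1})$, conditionally independent of everything else given $H_{j-1}$. Define
\[
p_j=\P\big(\widetilde x_j\in U(H_j)\big),\qquad
\beta_j=\E\Big[\big(f_\star(\widetilde x_j)-m_{H_j}(\widetilde x_j)\big)^2\,\mathbf 1\{\widetilde x_j\notin U(H_j)\}\Big].
\]
These numbers measure how well each round predicts a new arm from its own sampling distribution. The next lemma turns accuracy of this kind into accuracy on all arms.

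\begin{lemma}[Branching lemma]\label{lem:branch}
Suppose that $\dimC(\F,\sigma)\le d$ and that any two functions of $\F$ in the support of $\pi$ are within $8\sigma$ in $\|\cdot\|_\infty$. If
\[
\sum_{j=1}^rp_j\le\frac r{16}\qquad\text{and}\qquad B:=\sum_{j=1}^r\beta_j\le\frac{\sigma^2}{300\cdot2^K},
\]
then $\P(\|\widehat f-f_\star\|_\infty\le2\sigma)\ge3/4$.
\end{lemma}

\begin{proof}
Given $H_r$, the functions $f_\star$ and $\widehat f$ are independent posterior samples. Suppose that they differ by more than $2\sigma$ with probability greater than $1/4$. We will construct an eluder sequence of length $d+1$.

\emph{Step 1: a tree of experiments.}
Place a history at each node of the complete binary tree of depth $r$. The root gets the empty history. The two children of a node get independent one round extensions of its history, drawn from the transition law of the Markov chain $(H_j)$. At each leaf $w\in\{0,1\}^r$, draw $f_w,f'_w$ independently from the posterior there, and let $x_w$ be their disputed arm.

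For a leaf $w$ and $1\le j\le r$, let $h$ be the history at the sibling node $w_1\cdots w_{j-1}(1-w_j)$. Set
\[
c_j(w)=m_h(x_w)\quad\text{if }x_w\notin U(h),
\]
and leave $c_j(w)$ undefined otherwise. This is the prediction for $x_w$ made by the branch that leaves $w$ in round $j$.

Say that two leaves \emph{split at $j$} if $j$ is the first coordinate in which they differ. Suppose $w$ and $u$ split at $j$, and let $h_0$ be the history at their last common ancestor. Given $h_0$, the arm $x_w$ has law $D(h_0)$ by~\eqref{eq:fixed}, and it is independent of the branch containing $u$. The histories along the path to $u$, together with $f_u$, have the law of $(H_0,\dots,H_r,f_\star)$. Consequently
\begin{equation}\label{eq:local}
\P\big(c_j(w)\text{ undefined}\big)=p_j,\qquad
\E\Big[\big(f_u(x_w)-c_j(w)\big)^2\,\mathbf 1\{c_j(w)\text{ defined}\}\Big]=\beta_j,
\end{equation}
and the same holds with $f'_u$ in place of $f_u$.

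\emph{Step 2: selecting leaves.}
Call $w$ \emph{active} if $|f_w(x_w)-f'_w(x_w)|>2\sigma$ and at least $r/2=2GK$ of the values $c_j(w)$ are defined. By~\eqref{eq:local} and Markov's inequality, each leaf is active with probability at least $1/4-1/8=1/8$.

For an active $w$, sort the defined indices $j$ by the value $c_j(w)$, breaking ties by index. Cut the first $2GK$ of them into $2G$ consecutive blocks of size $K$. All values $c_j(w)$ lie in an interval of length $8\sigma$, so the ranges of values within the blocks have total length at most $8\sigma$. The \emph{groups} of $w$ are the $G$ blocks with the shortest ranges, with ties broken by position. Then
\begin{equation}\label{eq:narrow}
|c_i(w)-c_j(w)|\le8\sigma/G\qquad\text{if $i$ and $j$ lie in the same group of $w$}.
\end{equation}
Let $\T(w)$ be the family of nonempty sets that are contained in one group of $w$. It has
\[
M:=G(2^K-1)\ge G2^{K-1}\ge136\cdot2^{3K/2}\ge136\,d
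\]
members, and at most $2^{K-1}$ of them contain any given index. For inactive $w$ let $\T(w)=\emptyset$. Write $Z(w)=\{j:w_j=0\}$. We \emph{keep} the leaf $w$ if $Z(w)\in\T(w)$.

The law of the random tree is invariant under automorphisms of the rooted binary tree, and the construction of $c_j(w)$ and $\T(w)$ commutes with them. These automorphisms act transitively on leaves, and on ordered pairs of leaves that split at a given $j$. Fix a leaf $w^0$, and for each $j$ a leaf $u^j$ that splits from it at $j$. Whenever $w,u$ split at $j$, the random data attached to $(w,u)$ have the same joint law as those attached to $(w^0,u^j)$. The sets $Z(w)$ and $Z(u)$ are not random. Since $Z$ is a bijection from leaves to subsets of $\{1,\dots,r\}$, the number $X$ of kept leaves satisfies
\begin{equation}\label{eq:count}
\E X=\sum_w\P\big(Z(w)\in\T(w^0)\big)=\E|\T(w^0)|\ge M/8 .
\end{equation}

\emph{Step 3: the candidate sequence.}
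The center is $g=f_{\mathbf 1}$, where $\mathbf 1$ is the all ones leaf. This leaf is never kept. Every kept leaf $u$ is active, so we can choose $g_u\in\{f_u,f'_u\}$ with
\begin{equation}\label{eq:far}
|g_u(x_u)-g(x_u)|>\sigma .
\end{equation}
Order the kept leaves lexicographically. Let $w<u$ be kept leaves that split at $j$, and let $i=\min Z(w)$. Then $w_j=0$, so $i\le j$ and both indices lie in one group of $w$. Also, $w$ and $\mathbf 1$ split at $i$. Decompose
\begin{equation}\label{eq:three}
g_u(x_w)-g(x_w)=\big[g_u(x_w)-c_j(w)\big]+\big[c_j(w)-c_i(w)\big]+\big[c_i(w)-g(x_w)\big].
\end{equation}
Let $E_1$ and $E_2$ be the sums of the squares of the first and second brackets over all kept pairs $w<u$. The third bracket does not involve $u$. Let $E_3$ be the sum of its squares over all kept $w$.

\emph{Step 4: the three errors.}
For $E_1$, bound each term by the sum of the corresponding terms for $f_u$ and $f'_u$. Fix $j$ and move each pair that splits at $j$ to $(w^0,u^j)$ by symmetry. The error of $(w^0,u^j)$ is then counted once for each such pair $w<u$ with
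\begin{equation}\label{eq:pairs}
Z(w)\in\T(w^0)\qquad\text{and}\qquad Z(u)\in\T(u^j).
\end{equation}
Since $j\in Z(w)$, there are at most $2^{K-1}M$ such pairs for every outcome of the tree, and none if $c_j(w^0)$ is undefined. By~\eqref{eq:local},
\[
\E E_1\le\sum_j2^{K-1}M\cdot2\beta_j=2^KMB\le M\sigma^2/300 .
\]

For $E_3$, apply the same argument to the pairs $(w,\mathbf 1)$ that split at $i$. At most $2^{K-1}$ members of $\T(w^0)$ contain $i$, so
\[
\E E_3\le2^{K-1}B\le\sigma^2/600 .
\]

A term of $E_2$ is at most $(8\sigma/G)^2$ by~\eqref{eq:narrow}. It vanishes unless $i<j$, that is, unless the set
\[
P=Z(w)\cap\{1,\dots,j-1\}=Z(u)\cap\{1,\dots,j-1\}
\]
is nonempty. We count the pairs that split at $j$, satisfy~\eqref{eq:pairs} and have $|P|=t\ge1$. There are none unless $j$ lies in a group of $w^0$. Say that $j$ is the $s$-th smallest index in that group. There are then $\binom{s-1}{t}2^{K-s}$ choices for $Z(w)$. The set $Z(u)$ contains $P$ and lies in the unique group of $u^j$ containing $P$, if there is one. This leaves at most $2^{K-t}$ choices for it. Summing over $t$ gives at most
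\[
2^{2K-s}(3/2)^{s-1}=2^{2K-1}(3/4)^{s-1}
\]
pairs. The sum over $s$ and over the $G$ groups of $w^0$ is at most $2G4^K$. Using $2^K\le G^2/272^2$ and $G2^K\le2M$,
\[
\E E_2\le\frac{128\cdot4^K\sigma^2}{G}\le\frac{256}{272^2}M\sigma^2\le\frac{M\sigma^2}{288}.
\]

\emph{Step 5: deletion.}
Delete each kept leaf $u$ for which the terms of $E_1$, or those of $E_2$, summed over the kept $w<u$, exceed $\sigma^2/9$. Also delete each kept leaf whose term in $E_3$ exceeds $\sigma^2/(9d)$. At most $9(E_1+E_2+dE_3)/\sigma^2$ leaves are deleted. By~\eqref{eq:count} and Step 4, the expected number of survivors is at least
\[
\frac M8-\frac{3M}{100}-\frac M{32}-\frac{3d}{200}\ge\frac M{16}-d>d .
\]
Some outcome therefore has $d+1$ survivors. Take the first $d+1$ in order, and let $u$ be one of them. As $w$ ranges over the at most $d$ survivors before $u$, each bracket in~\eqref{eq:three} forms a vector of Euclidean norm at most $\sigma/3$. Hence $\sum_w(g_u(x_w)-g(x_w))^2\le\sigma^2$. Together with~\eqref{eq:far}, this shows that the pairs $(x_u,g_u)$ form an eluder sequence of length $d+1$ at scale $\sigma$ with center $g$, a contradiction.
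\end{proof}

\subsection{From the branching lemma to the main theorems}

Fix $\epsilon$, assume the hypotheses of one case of Theorem~\ref{thm:estimation}, and put $\eta=\epsilon/\kappa$. For every $\sigma\ge\epsilon/8$, the definition of $\kappa$ gives
\begin{equation}\label{eq:eta}
r\eta^2\le\frac{\sigma^2}{1225\cdot2^K}.
\end{equation}

We first make the observations and the class finite. In the noisy model, the learner replaces a reward $Y$ by a random bit with mean $Y$. It then sees independent Bernoulli variables with means $y_\star(a)$. In the exact model, let $\zeta=\eta/\sqrt d$. The learner records only $\lfloor y_\star(a)/\zeta\rfloor$, and we retain one member of $\F$ for each rounded vector $(\lfloor f(a)/\zeta\rfloor)_{a\in\A}$. Let $f_\star$ be the retained member with the same rounded vector as $y_\star$. The observations are then the rounded values of $f_\star$. In both models $\F$ is now finite and $\|y_\star-f_\star\|_\infty\le\eta$.

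\begin{proposition}[Halving the error]\label{prop:halve}
Let $\sigma\ge\epsilon/8$ and $\widehat y\in\mathbb R^\A$. Set
\[
n=\lceil16d/r\rceil\quad\text{(exact model)},\qquad n=\big\lceil600\cdot2^K\ln|\F|/\sigma^2\big\rceil\quad\text{(noisy model)}.
\]
There is a randomized learner with $r$ batches of size $n$ with the following property. In every environment with $\|f_\star-\widehat y\|_\infty\le4\sigma$, its output satisfies $\|\widehat f-f_\star\|_\infty\le2\sigma$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
Let $\pi$ be a finitely supported prior on these environments. We check the two numerical hypotheses of Lemma~\ref{lem:branch} for $\RDS$. List the $rn$ pulls one at a time. Given the history $h$ that precedes a pull in round $j$, the arm of that pull has law $D(H_{j-1})$ and is independent of the environment. The same is true of $\widetilde x_j$.

\emph{Exact model.} Let $U(h)$ be the set of arms on which two functions in the support of the posterior differ by more than $2\eta$. Outside $U(h)$ the posterior variance is at most $\eta^2$. Thus $B\le r\eta^2$, which suffices by~\eqref{eq:eta}.

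Suppose that an arm is unresolved at the history preceding its pull. Then some $f\in\F$ differs from $f_\star$ by more than $\eta$ on that arm, and by less than $\zeta$ on every earlier pull. Since $d\zeta^2=\eta^2$, any $d+1$ such pulls would form an eluder sequence at scale $\eta$ with center $f_\star$. So there are at most $d$ of them. The sets $U(h)$ shrink as the history grows, so each pull of round $j$ is of this kind with probability at least $p_j$. Therefore $\sum_jp_j\le d/n\le r/16$.

\emph{Noisy model.} Take $U(h)=\emptyset$, so that $p_j=0$. Consider a pull in round $j$ with preceding history $h$, arm $a$ and observed bit $Y$. Put
\[
\mu_1=\E[Y\mid h,a,f_\star],\qquad\mu_0=\E[Y\mid h,a].
\]
Then $|\mu_1-f_\star(a)|\le\eta$. Pinsker's inequality bounds the conditional mutual information from below: $I(f_\star;Y\mid h,a)\ge2\E(\mu_1-\mu_0)^2$. The posterior mean minimizes squared error and $H_j$ extends $h$, so
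\[
\beta_j\le\E\big(f_\star(a)-\mu_0\big)^2\le2\eta^2+I(f_\star;Y\mid h,a).
\]
By the chain rule, the information terms of all $rn$ pulls sum to at most $\ln|\F|$. Hence
\[
B\le2r\eta^2+\frac{\ln|\F|}n\le\frac{\sigma^2}{300\cdot2^K}.
\]

\emph{Removing the prior.} Arms, observations and outputs range over finite sets, so there are finitely many deterministic learners with $r$ batches of size $n$. By Lemma~\ref{lem:branch}, for each finitely supported prior one of them has average success probability at least $3/4$. By von Neumann's minimax theorem, for each finite set of environments some mixture of them succeeds with probability at least $3/4$ on every member of the set. The mixtures that do so on a given environment form a closed subset of a simplex. By compactness, one mixture works for all environments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Let $\Delta_s=2^{-s-1}$ and $\widehat y_0\equiv1/2$, so that $\|\widehat y_0-f_\star\|_\infty\le\Delta_0$. For $s=1,\dots,S$, phase $s$ applies Proposition~\ref{prop:halve} to $\widehat y_{s-1}$ with $\sigma_s=\Delta_{s-1}/4\ge\epsilon/8$. Let $n_s$ be the corresponding batch size. The phase runs $\ell=\lceil8\ln(S/\delta)\rceil$ independent copies of that learner within the same $r$ rounds, and $\widehat y_s$ is a coordinatewise median of their outputs.

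Suppose $\|\widehat y_{s-1}-f_\star\|_\infty\le\Delta_{s-1}$. By Hoeffding's inequality, with probability at least $1-e^{-\ell/8}\ge1-\delta/S$, more than half of the outputs are within $2\sigma_s=\Delta_s$ of $f_\star$. The median is then within $\Delta_s$ of $f_\star$ as well. All phases succeed with probability at least $1-\delta$, and in that case
\[
\|\widehat y_S-y_\star\|_\infty\le\Delta_S+\eta\le\epsilon .
\]
There are $rS$ rounds and $\ell\sum_srn_s$ pulls. In the exact model $rn_s\le16d+r=O(d)$. In the noisy model $rn_s=O(d\log d\,\log|\F|/\sigma_s^2)$, and these terms grow geometrically in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
In the exact model take $\epsilon=1/N$. In the noisy model take
\[
\epsilon=\max\Big\{1/N,\ \kappa\omega,\ \sqrt{\lambda d\log d\,\log|\F|/N}\Big\}.
\]
If $\epsilon>1/2$, the claim follows from $\Reg(N)\le N$. Otherwise the hypotheses of Theorem~\ref{thm:estimation} hold and $\ell=O(\lambda)$.

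Run the phases above with elimination. Start from $\A_0=\A$, run phase $s$ on the restriction of $\F$ to $\A_{s-1}$, and set
\[
\A_s=\Big\{a\in\A_{s-1}:\widehat y_s(a)\ge\max_{a'\in\A_{s-1}}\widehat y_s(a')-2\Delta_s\Big\}.
\]
Split each round into batches of size $b$, filling the last one with arbitrary arms of $\A_{s-1}$. After phase $S$, pull arms of $\A_S$. Stop as soon as $N$ pulls have been made.

With probability at least $1-\delta$ every completed phase succeeds. Each $\A_s$ then contains a maximizer of $f_\star$, and all its arms are $(4\Delta_s+2\eta)$-optimal for $y_\star$. Phase $s$ makes at most $\ell rn_s+rb$ pulls, and $4\Delta_S+2\eta\le3\epsilon$. Therefore
\[
\Reg(N)\le\sum_{s=1}^S4\Delta_{s-1}(\ell rn_s+rb)+3\epsilon N .
\]
The sum is $O(\lambda d+rb)$ in the exact model and $O(\lambda d\log d\,\log|\F|/\epsilon+rb)$ in the noisy model. Substituting $\epsilon$ gives the stated bounds. If the learner chooses its batch sizes, no splitting or filling is needed. The term $rb$ then disappears, and at most $rS+1$ batches are used.
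\end{proof}

\end{document}
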